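# How Many Labels Is a Denoiser Worth? On the Maximal Utility of Low-Level Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

By the data processing inequality, denoising or encoding an observation cannot improve the Bayes classifier. It can still reduce the number of labels needed to approach it, as Turgeman and Tirer showed for one classifier and a mixture of two Gaussians. We ask how large this reduction can be when the signal distribution, the labels, the processing and the learner are all arbitrary, and the noise is white and Gaussian. Suppose that, after some processing, few labels suffice to come within $\varepsilon$ of the Bayes error on *every* classification task. We prove that in dimension $d$, at signal-to-noise ratio $\mathcal S$, the best learner without the processing needs in the worst case
$$\exp\Big(\tilde\Theta\big(\varepsilon^2\min\{\mathcal S,\varepsilon^2d\}\big)\Big)$$
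labels. The lower bound is attained by minimum mean squared error (MMSE) denoising. We construct distributions on which $O(1/\varepsilon^2)$ denoised samples suffice for every task, while no learner improves appreciably on guessing from exponentially many raw samples. The upper bound holds for every processing, whatever unlabeled data it was trained on. The maximal gain therefore grows exponentially with the signal-to-noise ratio until it saturates, and it has a threshold at accuracy $\varepsilon=d^{-1/4}$.

## 1 Introduction

Classification pipelines often start with a low-level stage, such as a denoiser or an encoder, that was trained without labels. Its output $z$ forms a Markov chain $y\to x\to z$ with the label $y$ and the observation $x$, so $I(z;y)\le I(x;y)$. Any statistical benefit of this stage must come from the scarcity of labels.

Turgeman and Tirer (2025) made this precise for the nearest-mean classifier and a mixture of two Gaussians. They showed that a projection from $d$ to $k$ dimensions, learnable without labels, lowers a high-dimensional approximation of the error. For balanced classes, their formula implies that the projection saves at most a factor $d/k$ in labels. They also found that the maximal relative gain increases with the signal-to-noise ratio (SNR), and proposed nonlinear and optimal processing as topics for further study.

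This leaves the size of the phenomenon open. A gain for one classifier might only expose a weakness of that classifier. A gain on one task might only reflect a fortunate match between that task and the processing. We remove both explanations. The processing must make *every* labeling of the clean signal easy to learn, and it is compared with the *best* learner on the raw data. Our main contributions are:

- We prove that MMSE denoising can reduce the number of labels from exponential in the dimension to a constant, with no assumption on the labels (Theorem 1).
- We prove a finite-sample counterpart of the data processing inequality. If any processing makes all tasks easy, then a fixed learner on the raw data solves them with an explicitly bounded number of labels (Theorem 2).
- We show that the two exponents match up to logarithmic factors when labels are scarce. This determines how the maximal gain depends on the SNR, the dimension and the accuracy (Theorem 3).

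## 2 Background and related work

Processing cannot lower the Bayes error (Liu et al., 2019). With finitely many labels, the most that a low-level stage can supply is knowledge of the unlabeled distribution. Our question is thus one about the value of this knowledge.

Classical results establish such value by tying the labels to mixture components, clusters or manifolds (Castelli & Cover, 1995; Singh et al., 2008; Niyogi, 2013). Ben-David et al. (2008) asked what remains without such ties, and we adopt their worst case over labelings. Separations in their framework are known for particular hypothesis classes (Darnstädt et al., 2013; Golovnev et al., 2019); see Dughmi and Pour (2026) for recent developments. Our setting has no hypothesis class to design. All labelings are allowed, and the only regularity comes from the noise.

Work on self-supervision describes good encoders through the leading singular functions of a conditional expectation operator (Johnson et al., 2023; Zhai et al., 2025). Tinati and Tu (2026) compare pre-training with a downstream-only baseline in an asymptotic regime. To our knowledge, neither an exponential gain over all learners nor a matching limit on the gain was known for Gaussian noise with unrestricted labels.

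Our proofs borrow several ideas. The construction combines random codes near capacity (Polyanskiy et al., 2010) with the truncation used in channel resolvability (Han & Verdú, 1993). The upper bound uses a Gaussian prior on tasks, in the spirit of the van Trees inequality and of Juditsky and Nemirovski (2018). It also uses a normalization like those of Maronna (1976) and Forster (2002), and Hermite approximation as in Klivans et al. (2008).

## 3 Theory

### 3.1 Problem setup: data model, learners, and data processing

**Data model.** A clean signal $s\in\mathbb R^d$ has an arbitrary distribution $P$. We measure it in units of the noise standard deviation and observe
$$x=s+w,\qquad w\sim\mathcal N(0,I_d),$$
with $w$ independent of $s$. We say that $P$ has SNR at most $\mathcal S$ if $\mathbb E\|s\|^2\le\mathcal S$.

A *task* is any measurable $f:\mathbb R^d\to[-1,1]$. It generates a label $y\in\{\pm1\}$ with $\mathbb E[y\mid s,w]=f(s)$. The model of Turgeman and Tirer is the case $s=y\mu$.

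Let $\eta_f(x)=\mathbb E[f(s)\mid x]$. The *excess error* of a classifier $h$ over the Bayes classifier $\operatorname{sign}\eta_f$ is
$$\mathcal E_f(h)=\tfrac12\,\mathbb E\big[|\eta_f(x)|-\eta_f(x)h(x)\big].\tag{1}$$
For every function $\tilde\eta$, it follows that
$$\mathcal E_f(\operatorname{sign}\tilde\eta)\le\mathbb E|\eta_f(x)-\tilde\eta(x)|.\tag{2}$$

**Data processing.** A learner maps i.i.d. pairs $(x_i,y_i)$ to a classifier, possibly at random. An *informed* learner may depend on $P$, but not on $f$. This covers every pipeline in which a processing is built from unlabeled data, clean or noisy, and a classifier is then trained or fine-tuned. An example is a classifier trained on the output of the MMSE denoiser
$$D(x)=\mathbb E[s\mid x].$$

**Definition 1.** The distribution $P$ is *$(n,\varepsilon)$-easy* if some informed learner with $n$ labeled samples has expected excess error at most $\varepsilon$ on every task.

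**The raw learner.** A *raw* learner may depend on numerical parameters, but on neither $P$ nor $f$.

**Definition 2.** Let $N_{\rm raw}(d,\mathcal S,n,\varepsilon;\delta)$ be the least $N$ for which one raw learner with $N$ labeled samples has expected excess error at most $\delta$, for every task and every $(n,\varepsilon)$-easy $P$ on $\mathbb R^d$ with SNR at most $\mathcal S$.

**Additional notation.** The letters $c,C,\varepsilon_0$ denote positive absolute constants, and $\gamma$ is the standard Gaussian density. The central quantity is
$$\kappa:=\varepsilon^2\min\{\mathcal S,\ \varepsilon^2d\}.\tag{3}$$

### 3.2 Theoretical results

All proofs are in Appendix A.

#### 3.2.1 Performance gain due to denoising

**Theorem 1 (Exponential gain over all learners).** *Let $\varepsilon\le\varepsilon_0$ and $\kappa\ge C\log^3(1/\varepsilon)$. There is a family $\mathcal P$ of distributions on $\mathbb R^d$ with SNR at most $\mathcal S$ such that:*

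*(a) For every $P\in\mathcal P$ and every task, empirical risk minimization over thresholds of the first coordinate of $D(x)$ has expected excess error at most $\varepsilon$, given $n\ge C/\varepsilon^2$ labeled samples.*

*(b) For every $P\in\mathcal P$, the task $y=\operatorname{sign}(s_1)$ has Bayes error at most $0.01$. Yet every raw learner with at most $e^{c\kappa}$ labeled samples has expected error at least $0.49$ on this task for some $P\in\mathcal P$.*

**Remark.** An exponential gain on a *single* task is easy to obtain. Take exponentially many separated clusters and give each a faint tag that the denoiser reveals. In that example, however, a random labeling of the clusters stays hard after any processing. Theorem 1 requires more: the observation must reveal one bit, through an exponentially large table, and almost nothing about any other fixed bounded function of the signal.

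We achieve this by making Gaussian noise act like an erasure channel. A hidden bit selects one of two random codebooks, and the signal consists of about $1/\varepsilon^2$ independent codewords from it. The rate is slightly above capacity, so each codeword stands out with probability about $\varepsilon^2$. A few codewords therefore emerge and identify the codebook. Since the noise decides which ones emerge, they say little about any function of the signal that was fixed in advance.

**Discussion.** The classifier in (a) is the same for the whole family. Letting it search over all coordinates costs a further factor $O(\log d)$ in labels. The proof of (b) also applies when the learner sees the clean training signals, so the denoiser itself needs exponentially many unlabeled samples. The theorem shows that the entire exponential cost can be paid in unlabeled data, once for all tasks.

#### 3.2.2 Factors that limit the performance gain

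The next result assumes nothing about the distribution beyond Definition 1 and the SNR bound.

**Theorem 2 (A limit on the gain of any processing).** *Let $\varepsilon\le1/e$ and $C\varepsilon\sqrt{\log(1/\varepsilon)}\le\delta\le1$. For all $d,n\ge1$ and $0<\mathcal S<\infty$,*
$$\log N_{\rm raw}(d,\mathcal S,n,\varepsilon;\delta)\le C\,\delta^{-6}\log^4(1/\varepsilon)\,\log(2d/\delta)\,\big(\kappa+n\varepsilon^2\big).\tag{4}$$
*In addition, $N_{\rm raw}\le(2d/\delta)^{Cd}\,n\log(2n)$. Both bounds are attained by empirical risk minimization over piecewise polynomial classifiers.*

**Remark.** The proof uses the informed learner twice. First, outside a subspace of dimension about $n$, the signal must have norm at most about $\varepsilon\sqrt d$; otherwise too many of its linear functions would be predictable. Second, denoising must shrink this component by another factor $\varepsilon$. A denoiser of norm $R$ forces the Bayes classifier to be nearly a polynomial threshold of degree $O(R^2)$. This gives the exponent $\varepsilon^4d$.

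**Theorem 3 (The maximal gain).** *Let $\varepsilon\le\varepsilon_0$, $\kappa\ge C\log^3(1/\varepsilon)$ and $C/\varepsilon^2\le n\le\min\{\mathcal S,\varepsilon^2d\}$. Then*
$$c\,\kappa\ \le\ \log N_{\rm raw}(d,\mathcal S,n,\varepsilon;\tfrac14)\ \le\ C\,\kappa\,\log^4(1/\varepsilon)\log d.$$

**Discussion.** Up to logarithmic factors in the exponent, three conclusions follow.

1. The maximal gain grows exponentially with the SNR and saturates at $\mathcal S=\varepsilon^2d$. The increase with the SNR found by Turgeman and Tirer thus has a counterpart that holds against all learners.
2. Denoising attains the maximal gain. No encoder gives a larger worst-case exponent.
3. There is a threshold in the accuracy. Take $n=\lceil C/\varepsilon^2\rceil$ and $\mathcal S\ge\varepsilon^2d$. At $\varepsilon=d^{-1/4}$, Theorem 2 gives $N_{\rm raw}\le\exp(C\log^5d)$. At $\varepsilon=d^{-1/4+a}$ with fixed $0<a<1/4$, Theorem 1 gives $N_{\rm raw}\ge\exp(cd^{4a})$ for large $d$.

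## 4 Conclusion

We determined, up to logarithmic factors in the exponent, how many labels a task-agnostic processing can save under Gaussian noise when labels are scarce. The saving can be exponential in the dimension, and MMSE denoising attains it.

Two questions remain open. Our bounds do not match in their dependence on $\varepsilon$ when $n\gg\min\{\mathcal S,\varepsilon^2d\}$. Also, our extremal distributions are tuned to the noise level and are not models of natural images. It would be useful to know whether an exponential gain can persist over a wide range of noise levels.

## A Proofs

### A.1 Existing results

The maximal correlation $\rho$ of a pair $(s,x)$ is defined by
$$\rho^2=\sup\big\{\mathbb E\big[(\mathbb E[F(s)\mid x])^2\big]:\ \mathbb EF=0,\ \mathbb EF^2=1\big\}.$$

**Fact 1 (Witsenhausen, 1975).** For independent pairs $(s_i,x_i)$, the maximal correlation of $(s_i)_i$ and $(x_i)_i$ equals the largest of the individual ones.

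**Fact 2 (Rudelson, 1999).** Let $\zeta_1,\dots,\zeta_M$, $M\ge2$, be i.i.d. in a separable Hilbert space with $\|\zeta_j\|^2\le\Gamma$. Then
$$\mathbb E\Big\|\frac1M\sum_j\zeta_j\otimes\zeta_j\Big\|\le2\|\mathbb E\,\zeta_1\otimes\zeta_1\|+\frac{C\,\Gamma\log M}{M}.$$
This form follows by symmetrization and Rudelson's lemma, applied in the span of the $\zeta_j$.

**Fact 3 (see Bakry et al., 2014).** On the sphere of radius $\tau$ in $\mathbb R^m$, $\operatorname{Var}F\le\frac{\tau^2}{m-1}\mathbb E\|\nabla F\|^2$. In $L^2(\gamma)$, the orthogonal projection $\pi$ of a function $H$ onto polynomials of degree at most $\ell$ satisfies $\|H-\pi\|^2\le\|\nabla H\|^2/\ell$.

**Fact 4 (Baum & Haussler, 1989; Boucheron et al., 2005).** Signs of polynomials of degree at most $j$ on $\mathbb R^d$ have VC dimension at most $(d+1)^j$. A fixed Boolean function of $T$ classifiers, each from a class of VC dimension at most $v$, gives a class of VC dimension $O(Tv\log(2T))$. With $N$ samples, empirical risk minimization over a class of VC dimension $v$ has expected error within $O(\sqrt{v/N})$ of the best in the class.

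### A.2 Proof of Theorem 1

Let $q_0$ be the law of $s+w$ when $s$ is uniform on the sphere of radius $\tau$ in $\mathbb R^m$.

**Lemma 1 (A code that is rarely decodable).** *There are absolute constants $C_0,C_1$ with the following property. Let $0<p\le1/64$ and $C_0\log^3(1/p)\le\tau^2\le p(m-1)$. For some integer $M\ge e^{\tau^2/4}$, a codebook $\mathcal C=\{c_1,\dots,c_M\}$ of independent uniform points on the sphere satisfies:*

*(i) There is a set $E_{\mathcal C}$ with $q_0(E_{\mathcal C})\le10^{-6}p$ and $\mathbb P_w(c_j+w\in E_{\mathcal C})\ge p$ for every $j$.*

*(ii) The maximal correlation $\rho_{\mathcal C}$ between a uniformly chosen codeword and its noisy version obeys $\mathbb E\rho_{\mathcal C}^2\le C_1p$.*

*Proof.* We take $C_0$ large, so that $\tau$ and $m$ are large.

**Step 1: the likelihood ratio.** For $s$ on the sphere, the density of $\mathcal N(s,I)$ with respect to $q_0$ is
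$$\xi_s(x)=e^{\langle s,x\rangle-\Lambda(x)},\qquad\Lambda(x)=\log\mathbb E_{s'}e^{\langle s',x\rangle}\ge0,$$
where $s'$ is uniform on the sphere. The gradient $\nabla\Lambda(x)$ is the posterior mean of $s'$, and by symmetry it equals $a(x)x$ for a scalar $a(x)$.

The cosine $U$ of the angle between $s'$ and $x$ has posterior density proportional to $(1-U^2)^{(m-3)/2}e^{\tau\|x\|U}$. Integration by parts gives $(m-1)\mathbb EU=\tau\|x\|\,\mathbb E(1-U^2)$. Hence
$$0\le a(x)\le\frac{\tau^2}{m-1}\le p,\qquad\Lambda(x)\le\frac{\tau^2\|x\|^2}{2(m-1)}.\tag{5}$$

By rotation invariance we may fix $s=\tau e_1$ when studying
$$\iota(w):=\log\xi_s(s+w)=\tau^2+\tau w_1-\Lambda(s+w).$$
Since $\|\nabla\Lambda\|<\tau$, this function is strictly increasing in $w_1$, so its law has no atoms. Define $t$ by $\mathbb P(\iota>t)=p$.

Put $z=\sqrt{2\log(1/p)}\in[1,\tau]$. As $\mathbb P(w_1>z)<p$ and $\Lambda\ge0$, we have $t\le2\tau^2$. By Chebyshev's inequality, $\|s+w\|^2\le1.4(m-1)$ with probability at least $3/4$. If also $w_1\ge0$, then (5) gives $\iota\ge0.3\tau^2$. Both hold with probability at least $1/4>p$, so $t\ge0.3\tau^2$.

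**Step 2: proof of (i).** Set $M=\lfloor10^{-6}e^t\rfloor$, so that $e^{\tau^2/4}\le M\le e^{2\tau^2}$. Let $E_{\mathcal C}=\bigcup_j\{\xi_{c_j}>e^t\}$. The $j$-th set has probability $p$ under $\mathcal N(c_j,I)$, and hence probability at most $e^{-t}p$ under $q_0$. A union bound proves (i).

**Step 3: lowering the threshold.** Let $\theta=p/\tau^2$. We claim that
$$\mathbb P\big(\iota>\log(\theta M)\big)\le6p.\tag{6}$$
Put $h=(2/\tau)\log(2\cdot10^6/\theta)$, so that $\log(\theta M)+h\tau/2\ge t$. The assumption $\tau^2\ge C_0\log^3(1/p)$ ensures $hz\le1$.

By (5), $\partial\iota/\partial w_1\ge\tau-3p\tau\ge\tau/2$ whenever $w_1\le z+h$. Translation by $he_1$ therefore maps the set $\{\iota>\log(\theta M),\ w_1\le z\}$ into $\{\iota>t\}$. On this set it lowers the Gaussian density by a factor of at most $e^{hz+h^2/2}\le e^{3/2}$. The left side of (6) is thus at most $p+e^{3/2}p\le6p$.

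**Step 4: the output density is rarely small.** Define
$$\xi_s^-=\xi_s\mathbf 1\{\xi_s\le\theta M\},\qquad\alpha=\mathbb E_s\xi_s^-\le1,\qquad\bar\xi=\frac1M\sum_j\xi_{c_j}.$$
Here $\bar\xi$ is the density of a noisy codeword with respect to $q_0$. Let
$$B_0=\{\alpha<1/2\},\qquad B_1=\{\alpha\ge1/2,\ \bar\xi<1/4\}.$$
By (6), $\int(1-\alpha)\,dq_0\le6p$, so $q_0(B_0)\le12p$. The set $B_0$ is rotation invariant, so it has the same probability under each $\mathcal N(c_j,I)$.

For fixed $x\notin B_0$, the variables $\xi^-_{c_j}(x)/(\theta M)$ are independent and lie in $[0,1]$, and their sum has mean at least $1/(2\theta)$. Chernoff's bound gives $\mathbb P_{\mathcal C}(x\in B_1)\le e^{-1/(16\theta)}\le e^{-4\tau^2}\le1/M$.

Write $\xi_{c_j}=\xi^-_{c_j}\mathbf 1_{(B_0\cup B_1)^c}+r_j$. Then $0\le r_j\le\xi_{c_j}$ and
$$\mathbb E_{\mathcal C}\max_j\int r_j\,dq_0\le6p+12p+\theta M\,\mathbb E_{\mathcal C}\,q_0(B_1)\le19p.\tag{7}$$

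**Step 5: proof of (ii).** By definition, $\rho_{\mathcal C}^2$ is the maximum of
$$\int\Big(\frac1M\sum_jF_j\xi_{c_j}\Big)^2\frac{dq_0}{\bar\xi}\qquad\text{subject to}\quad\sum_jF_j=0,\quad\frac1M\sum_jF_j^2=1.$$
Cauchy–Schwarz gives $(M^{-1}\sum_jF_jr_j)^2\le\bar\xi\cdot M^{-1}\sum_jF_j^2r_j$. Outside $B_0\cup B_1$ we have $\bar\xi\ge1/4$. With $\zeta_s=\xi_s^--1\in L^2(q_0)$, we also have $\sum_jF_j\xi^-_{c_j}=\sum_jF_j\zeta_{c_j}$. Therefore
$$\rho_{\mathcal C}^2\le2\max_j\int r_j\,dq_0+8\,\Big\|\frac1M\sum_j\zeta_{c_j}\otimes\zeta_{c_j}\Big\|.\tag{8}$$

Since $1/2\le\int\xi_s^-\,dq_0\le1$, we have $\|\zeta_s\|^2\le\theta M$. To bound the mean operator, take a bounded $g$ of unit norm in $L^2(q_0)$ and put $\Psi(s)=\mathbb E_wg(s+w)$. Then
$$\|\nabla\Psi(s)\|^2=\|\mathbb E_w[g(s+w)w]\|^2\le\mathbb E_wg^2(s+w).$$
Fact 3 gives $\mathbb E_s\langle\xi_s-1,g\rangle^2=\operatorname{Var}\Psi\le p$. By (6) and Cauchy–Schwarz, $\langle\xi_s-\xi_s^-,g\rangle^2\le6p\,\mathbb E_wg^2(s+w)$, whose mean over $s$ is $6p$.

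Bounded functions are dense, so $\|\mathbb E\,\zeta_s\otimes\zeta_s\|\le14p$. Finally, $\theta\log M\le2p$. Fact 2, (7) and (8) now prove (ii). ∎

*Proof of Theorem 1.* Let $p=c_0\varepsilon^2$ with $c_0=\min\{1/64,\,1/(4000C_1)\}$, and set
$$K=\lceil6/p\rceil,\qquad m=\lfloor(d-1)/K\rfloor,\qquad\tau^2=\tfrac1{20}\,p\min\{\mathcal S,pd\}.$$
Then $\tau^2\ge c_0^2\kappa/20$. The assumption on $\kappa$ makes $pd$ large, so $m-1\ge pd/10$ and Lemma 1 applies.

**The family.** Draw two independent codebooks $\mathcal C_+,\mathcal C_-$. They define a distribution of $s$ as follows:

- Draw a uniform bit $b\in\{\pm1\}$ and set $s_1=b/100$.
- Fill $K$ blocks of $m$ coordinates with independent uniform codewords from $\mathcal C_b$.
- Set the remaining coordinates to zero.

Then $\|s\|^2=10^{-4}+K\tau^2\le\mathcal S$.

Call the pair *good* if $\rho_{\mathcal C_\pm}\le\varepsilon/2$ and a noisy uniform codeword of $\mathcal C_-$ falls in $E_{\mathcal C_+}$ with probability at most $10^{-3}p$. Averaged over $\mathcal C_-$, this probability is $q_0(E_{\mathcal C_+})\le10^{-6}p$. By Markov's inequality, the pair is good with probability at least $0.997$. Let $\mathcal P$ consist of the distributions given by good pairs.

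**Proof of (a).** Given $b$, the $K$ pairs of clean and noisy blocks are independent. For every task $f$, Fact 1 gives
$$\mathbb E\big(\mathbb E[f\mid x,b]-\mathbb E[f\mid b]\big)^2\le\varepsilon^2/4.$$
Write $\mathbb E[f\mid b]=a_0+a_1s_1$. Conditioning on $x$ yields
$$\mathbb E\,|\eta_f(x)-a_0-a_1D_1(x)|\le\varepsilon/2.$$
By (2), some threshold rule on $D_1(x)$, possibly a constant one, has excess error at most $\varepsilon/2$. These rules have VC dimension $2$, so Fact 4 proves (a).

**Proof of (b).** Here $y=b$. Predict $+1$ if some block of $x$ lies in $E_{\mathcal C_+}$, and $-1$ otherwise. The error is at most $(1-p)^K\le e^{-6}$ when $b=1$, and at most $10^{-3}pK\le0.007$ when $b=-1$. So the Bayes error is at most $0.01$.

Now fix a raw learner with $N\le e^{\tau^2/10}$ samples, and average over all codebook pairs. The training and test signals use $(N+1)K$ independent indices in $\{1,\dots,M\}$. These are distinct except with probability at most $(N+1)^2K^2/M\le0.001$.

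Given distinct indices, all blocks are i.i.d. and independent of the bits. Only the first coordinate of the test observation then carries information about its label. The conditional error is therefore at least $\mathbb P(w_1>0.01)\ge0.496$, and the average error is at least $0.495$. Pairs that are not good contribute at most $0.003$ to this average, so some good pair has error at least $0.49$. ∎

### A.3 Proof of Theorem 2

Fix an $(n,\varepsilon)$-easy $P$ with SNR at most $\mathcal S$, and let
$$\varepsilon'=34\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

**Lemma 2 (Spread features are unpredictable).** *Let $0<\nu\le n$. If a finite-dimensional vector $u=u(s)$ satisfies $\|u\|\le1$ and $\mathbb E\,uu^\top\preceq I/\nu$, then*
$$\mathbb E\,\big\|\mathbb E[u\mid x]\big\|\le\varepsilon'\sqrt{n/\nu}.$$

*Proof.* Multiplying $u$ by $\sqrt{\nu/n}$ reduces the claim to $\nu=n$. Let $v(x)=\mathbb E[u\mid x]$ and $W=\mathbb E\|v\|$. By Jensen's inequality, $\mathbb E\,vv^\top\preceq I/n$.

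Choose a smooth odd function $\chi$ with $|\chi|\le1/2$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le1/4$. Let $\lambda=1/(8\sqrt{\log(1/\varepsilon)})\le1/8$. Draw $g\sim\mathcal N(0,I)$, and let $\eta_g$ be the posterior mean of the task $f_g=\chi(\lambda\langle g,u\rangle)$. Put $e_g=\nabla_g\eta_g-\lambda v$. Gaussian tail bounds at level $1/(4\lambda)$ give
$$\mathbb E\,|\eta_g-\lambda\langle g,v\rangle|\le\lambda\varepsilon^2,\qquad\mathbb E\|e_g\|^2\le\lambda^2\varepsilon^2.\tag{9}$$

Let $\bar h(g,x)\in[-1,1]$ be the informed learner's expected prediction at $x$ on the task $f_g$. The Fisher information of the training set about $g$ is
$$\mathcal I(g)=n\,\mathbb E_{x'}\frac{\nabla_g\eta_g(x')\nabla_g\eta_g(x')^\top}{1-\eta_g(x')^2}\preceq\frac{4n}3\,\mathbb E_{x'}\big[(\lambda v+e_g)(\lambda v+e_g)^\top\big].$$
Differentiating the likelihood and using Cauchy–Schwarz gives $\langle\nabla_g\bar h,v(x)\rangle\le(v(x)^\top\mathcal I(g)v(x))^{1/2}$. By Gaussian integration by parts and the triangle inequality,
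$$\mathbb E\big[\langle g,v\rangle\bar h\big]\le\sqrt{\tfrac43}\Big(\lambda W+\sqrt{n\,\mathbb E\langle e_g(x'),v(x)\rangle^2}\Big)\le1.2\,\lambda(W+\varepsilon).$$
Here $g,x,x'$ are independent, and both steps use $\mathbb E\,vv^\top\preceq I/n$.

Average the learner's guarantee over $g$, and use (1) and (9):
$$2\varepsilon\ge\mathbb E\big[|\eta_g|-\eta_g\bar h\big]\ge\lambda\Big(\sqrt{2/\pi}\,W-1.2\lambda(W+\varepsilon)-2\varepsilon^2\Big)\ge\lambda(W/2-\varepsilon).$$
Thus $W\le4\varepsilon/\lambda+2\varepsilon\le\varepsilon'$. ∎

Taking $u\equiv1$ and $\nu=1$ shows that $n\varepsilon'^2\ge1$.

**Lemma 3 (Removing the dominant directions).** *Let $U\subseteq\mathbb R^d$ be a subspace of dimension $d'$, let $0<\nu\le n$, and let $0<r\le\sqrt{d'}$. There are a subspace $V\subseteq U$ of dimension at most $2\nu$ and a set $G$ of signals such that, with $\Pi$ the projection onto $U\cap V^\perp$:*

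*(i) $\|\Pi s\|\le\sqrt2\,r$ for $s\in G$.*

*(ii) $\mathbb E\,\|\mathbb E[\omega(s)\Pi s\mid x]\|\le\sqrt2\,r\,\varepsilon'\sqrt{n/\nu}$ for every function $0\le\omega\le\mathbf 1_G$.*

*(iii) $P(G^c)\le\min\{6\varepsilon'\sqrt{nd'/\nu}\,/\,r,\ \mathcal S/r^2\}$.*

*Proof.* Let $z$ be the projection of $s$ onto $U$, and work in $U$. The map
$$B\mapsto\nu\,\mathbb E\,\frac{zz^\top}{\max\{r^2,\ z^\top(I+B)^{-1}z\}}$$
is continuous and preserves the compact convex set $\{0\preceq B\preceq\nu\,\mathbb E[zz^\top]/r^2\}$. By Brouwer's theorem it has a fixed point $B$. Define
$$A=(I+B)^{-1/2},\qquad u=\frac{Az}{\max\{r,\|Az\|\}},\qquad G=\{\|Az\|\le r\}.$$
Then $\|u\|\le1$ and $\mathbb E\,uu^\top=B(I+B)^{-1}/\nu\preceq I/\nu$. Taking traces shows that at most $2\nu$ eigenvalues of $B$ exceed $1$. Let $V$ be the span of their eigenvectors.

We have $\|\Pi A^{-1}\|\le\sqrt2$, and $\Pi s=r\,\Pi A^{-1}u$ on $G$. This proves (i). Lemma 2 applied to $\omega u$ proves (ii).

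The second bound in (iii) is Markov's inequality. For the first, let $\phi(\xi)=\sqrt{\|\xi\|^2+d'}$, which satisfies $\|\nabla\phi\|\le1$ and $\nabla^2\phi\succeq(d'/\phi^3)I$. For a unit vector $e\in U$, put
$$F(t)=\mathbb E_w\langle e,\nabla\phi(te+Aw_U)\rangle.$$
By symmetry $F(0)=0$, and Jensen's inequality gives $F'(t)\ge d'/(t^2+2d')^{3/2}$. Hence $F(t)\ge r/(6\sqrt{d'})$ for all $t\ge r$.

For $s\notin G$ we have $Az=tu$ with $t>r$ and $\|u\|=1$. Therefore
$$\frac{r\,P(G^c)}{6\sqrt{d'}}\le\mathbb E\langle u\mathbf 1_{G^c},\nabla\phi(Ax_U)\rangle\le\mathbb E\big\|\mathbb E[u\mathbf 1_{G^c}\mid x]\big\|\le\varepsilon'\sqrt{n/\nu},$$
where the last step is Lemma 2. ∎

*Proof of Theorem 2.* Let $\beta=\delta/16$. The assumption on $\delta$ ensures $6\varepsilon'\le\beta$. Define
$$r_0=\min\Big\{\frac{6\varepsilon'\sqrt d}{\beta},\sqrt{\frac{\mathcal S}\beta}\Big\},\qquad J=\lceil2\log_2(1/\varepsilon)\rceil,\qquad k=\frac{144\,n\varepsilon'^2J^2}{\beta^2},$$
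and put $R=\sqrt2\,\varepsilon'r_0+\sqrt{2Jk}$. Then
$$k+J\le R^2\le C\beta^{-2}\log^4(1/\varepsilon)\,(\kappa+n\varepsilon^2).\tag{10}$$

**Step 1: the denoiser is small outside a subspace.** Apply Lemma 3 with $U=\mathbb R^d$, $\nu=n$ and $r=r_0$. This discards probability at most $\beta$ and leaves a subspace of dimension at most $2n$.

While the remaining subspace has dimension $d'>k$, apply Lemma 3 to it with $\nu=d'/4$ and $r=\sqrt k$. Each application at least halves the dimension and discards probability at most $12\varepsilon'\sqrt{n/k}=\beta/J$. Since $2n2^{-J}\le k$, there are at most $J$ such applications.

Let $V$ be the final subspace, so $\dim V\le k_1:=\min\{\lfloor k\rfloor,d\}$. Let $G$ be the intersection of all the sets obtained, and write $s_\perp$ for the projection of $s$ onto $V^\perp$. Using (ii) for the first application and (i) for the others, we obtain
$$P(G^c)\le2\beta,\qquad\mathbb E\big\|\mathbb E[\omega(s)s_\perp\mid x]\big\|\le R\quad\text{for all }0\le\omega\le\mathbf 1_G.\tag{11}$$

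**Step 2: few cubes cover the subspace component.** Tile $V$ by cubes of side $L=\lceil k_1/\beta\rceil$. Under a uniformly random shift of the grid, $s_V$ and $x_V$ fall in different cubes with probability at most $k_1/L\le\beta$. Fix a shift with this property.

Call a cube *heavy* if it contains $s_V$ with probability above $1/n$, and *light* otherwise. There are at most $n$ heavy cubes. The vector $u$ of indicators of any finite set of light cubes satisfies Lemma 2 with $\nu=n$, so $\mathbb E\langle u(s),u(x)\rangle\le\varepsilon'$. Hence $s_V$ and $x_V$ share a light cube with probability at most $\varepsilon'$, and
$$\mathbb P(x_V\text{ lies in a light cube})\le\beta+\varepsilon'\le2\beta.\tag{12}$$

Divide each cube into cells of side $1/L$. Fix a task $f$ and consider the signed density $\mu(x)=\mathbb E_s[f(s)\gamma(x-s)]$. Let $\bar\mu$ be obtained by averaging $\mu$ over the cell of $x_V$. Each partial derivative of $\mu$ has $L^1$ norm at most $1$. Averaging one coordinate at a time therefore gives
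$$\|\mu-\bar\mu\|_1\le k_1/L\le\beta.\tag{13}$$

**Step 3: polynomial approximation.** Let $\omega_\pm=\mathbf 1_G(1\pm f)/2$. For a cell $Q$ and $\xi\in V^\perp$, define
$$q_{Q,\pm}(\xi)=\mathbb E_s\big[\omega_\pm(s)\,\mathbb P(x_V\in Q\mid s)\,\gamma(\xi-s_\perp)\big].$$
These functions have total mass at most $1$. Each nonzero one equals $e^{\psi}\gamma$ for a smooth function $\psi=\psi_{Q,\pm}$. This function is convex, since it is the logarithm of a Laplace transform. Differentiating gives
$$q_{Q,\pm}(x_\perp)\,\nabla\psi(x_\perp)=\int_Q\mathbb E_s[\omega_\pm(s)\,s_\perp\,\gamma(x-s)]\,dx_V.$$
By (11), for each sign,
$$\sum_Q\int q_{Q,\pm}\,\|\nabla\psi_{Q,\pm}\|\le R.\tag{14}$$

Let $\tilde\psi$ be the supremum of the tangent planes of $\psi$ whose slopes have norm at most $R/\beta$. Put $H=e^{\tilde\psi/2}$, with $H=0$ if there are no such planes or if $q_{Q,\pm}=0$. By convexity, $\tilde\psi\le\psi$, with equality wherever $\|\nabla\psi\|\le R/\beta$. Markov's inequality and (14) give
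$$\sum_{Q,\pm}\int|q_{Q,\pm}-H_{Q,\pm}^2\gamma|\le2\beta.$$

The function $\tilde\psi$ is $(R/\beta)$-Lipschitz, so $\|\nabla H\|\le RH/(2\beta)$ almost everywhere. Let $\pi$ be the projection of $H$ onto polynomials of degree at most $\ell=\lceil R^2/\beta^4\rceil$. By Fact 3, $\|H-\pi\|\le\beta\|H\|/2$ in $L^2(\gamma)$. Cauchy–Schwarz then gives $\int|H^2-\pi^2|\gamma\le\beta\|H\|^2$. Summing,
$$\sum_{Q,\pm}\int|q_{Q,\pm}-\pi_{Q,\pm}^2\gamma|\le3\beta.\tag{15}$$

When $x_V$ lies in a cell $Q$ of a heavy cube, define
$$\tilde\mu(x)=\operatorname{vol}(Q)^{-1}\big(\pi_{Q,+}^2-\pi_{Q,-}^2\big)(x_\perp)\,\gamma(x_\perp),$$
and set $\tilde\mu=0$ elsewhere. By (13), (11), (15) and (12), in that order,
$$\|\mu-\tilde\mu\|_1\le\beta+2\beta+3\beta+2\beta=\delta/2.$$
By (2), the classifier $\operatorname{sign}\tilde\mu$ has excess error at most $\delta/2$.

**Step 4: the raw learner.** Let $\mathcal H$ consist of all decision lists with $T=nL^{2k_1}$ rules and a constant default. Each rule tests membership in an intersection of $2k_1$ halfspaces and outputs the sign of a polynomial of degree at most $2\ell$. This class contains $\operatorname{sign}\tilde\mu$, up to a null set, and depends only on $(d,\mathcal S,n,\varepsilon,\delta)$.

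By Fact 4, empirical risk minimization over $\mathcal H$ has expected excess error at most $\delta$ once
$$N\ge C\delta^{-2}\,Tk_1\,(d+1)^{2\ell}\log(2Tk_1).$$
We have $k_1\le\ell$ and $\log n\le n\varep^2+2\log(1/\varepsilon)\le k+J\le\ell$. So $\log N\le C\ell\log(2d/\delta)$ suffices, and (10) proves (4).

For the second bound, run Step 2 with $V=\mathbb R^d$ and $k_1=d$. By (12) and (13), a classifier that is constant on each of at most $nL^{2d}$ cells, and constant outside them, has excess error at most $3\beta$. Step 4 with constant outputs gives $N\le(2d/\delta)^{Cd}\,n\log(2n)$. ∎

### A.4 Proof of Theorem 3

By Theorem 1(a), every member of $\mathcal P$ is $(n,\varepsilon)$-easy. By Theorem 1(b), a raw learner with at most $e^{c\kappa}$ samples has excess error at least $0.48$ on one of them. This gives the lower bound. The upper bound is (4) with $\delta=1/4$, since $n\varepsilon^2\le\kappa$. ∎
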